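# Approximation of Lexicographically Optimal Bases of a Polymatroid by Lexicographically Optimal Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a polymatroid on a ground set $E$ and $k$ weight vectors be given. We seek a single network with source set $E$ whose lexicographically optimal supply vector, for each of these weight vectors, agrees in every component with the lexicographically optimal base of the polymatroid within a factor $\alpha$. We show that $\alpha=(k-1)^2+1$ is always attainable, and that $\alpha=1$ is attainable for $k\le 2$. Our main result is that the quadratic growth cannot be avoided. For every sufficiently large $k$ there are a binary matroid and $k$ weight vectors for which every network, of any size and with any real capacities, has $\alpha=\Omega(k^2/\log^{10}k)$. Furthermore, when one network must serve for all weight vectors, the worst-case factor for polymatroids on $n$ elements is $2^{\Theta(n)}$.

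## 1. Introduction

S. Fujishige [6] introduced the lexicographically optimal base of a polymatroid as a generalization of the lexicographically optimal flow of N. Megiddo [12]. The two are related as follows. Let $N$ be a finite directed network with nonnegative real capacities, a set $E$ of sources and a disjoint set of sinks. Denote by $\kappa(X)$ the total capacity of the arcs leaving a vertex set $X$. The supply vectors of the flows in $N$ are the independent vectors of the polymatroid with rank function

$$\sigma(S)=\min\{\kappa(X)\mid S\subseteq X,\ X\text{ contains no sink}\}\qquad(S\subseteq E). \tag{1.1}$$

In this special case the optimal base is found by maximum-flow methods ([6, Remark 3.2], [7]), and its sensitivity to the weight vector is read off from a residual graph [6, Remark 4.1].

The present paper determines how far the general problem is from this special case. Write $x_\rho^w$ for the lexicographically optimal base of a polymatroid $(E,\rho)$ with respect to a weight vector $w$. For $\alpha\ge1$, we say that $N$ *approximates $(E,\rho)$ within $\alpha$ at $w$* if

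$$x_\rho^w(e)\le x_\sigma^w(e)\le\alpha\,x_\rho^w(e)\qquad(e\in E). \tag{1.2}$$

For one weight vector, joining each $e$ to a sink by an arc of capacity $x_\rho^w(e)$ gives $\alpha=1$. The question arises when the weights vary, as in [6, Section 4], while the network stays fixed.

Given a polymatroid and $k$ weight vectors, take the infimum of those $\alpha$ for which some network satisfies (1.2) at all $k$ of them. Let $\alpha(k)$ be the supremum of this number over all polymatroids and all choices of $k$ weight vectors. We prove that $\alpha(2)=1$ and that, for an absolute constant $c>0$ and all sufficiently large $k$,

$$\frac{c\,k^2}{\log^{10}k}\le\alpha(k)\le(k-1)^2+1. \tag{1.3}$$

The upper bound holds for every $k$ and uses one layer of at most $k|E|$ inner vertices (Section 3). The lower bound holds against all networks. It follows from two inequalities satisfied by every function (1.1) (Section 4), which a Reed–Muller matroid violates simultaneously, each violation contributing a factor of nearly $k$ (Section 5). Section 6 treats approximation at all weight vectors.

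It has long been known that some polymatroids are not of the form (1.1) (Ingleton [9], Mason [11]). Živný, Cohen and Jeavons [15] characterized the submodular functions of four variables that are expressible by cuts with auxiliary vertices. Approximation has mostly been studied for the values of the rank function. Devanur et al. [4] observed, using [1] and [8], that the best factor for approximating polymatroids on $n$ elements by coverage functions lies between $\Omega(n^{1/3}/\log^2n)$ and $O(\sqrt n\log n)$. Coverage functions come from very special networks, however, and approximate ranks do not give (1.2), since the components of a base depend on differences of ranks. We know of no earlier bound in terms of the number of weight vectors.

Exponential lower bounds for linear representations are known in secret sharing (Pitassi and Robere [13]; see [2] for the multilinear setting). They are closely related to the lower bounds of Section 6, which we prove by elementary means. We regard (1.3) as the main contribution.

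## 2. Definitions and Preliminaries

Let $n=|E|$. A *polymatroid* $(E,\rho)$ is given by a nondecreasing submodular function $\rho:2^E\to\mathbb R_+$ with $\rho(\emptyset)=0$. We write

$$x(S)=\sum_{e\in S}x(e),\qquad \bar\rho(S)=\rho(E)-\rho(S).$$

A vector $x\ge0$ is *independent* if $x(S)\le\rho(S)$ for all $S$. A set for which equality holds is *tight* for $x$. A *base* is an independent vector for which $E$ is tight.

A *weight vector* is a vector $w$ with positive components. The *lexicographically optimal base* $x_\rho^w$ is the base $x$ for which the nondecreasing rearrangement of the ratios $x(e)/w(e)$ is lexicographically largest. The sets $\{e\mid x(e)/w(e)\le\lambda\}$ $(\lambda\in\mathbb R)$ are called the *level sets* of $x/w$. Since $E$ is finite, the sets defined by strict inequality are also level sets.

**Proposition 2.1** ([6, Theorems 3.1 and 3.2]): The base $x_\rho^w$ is unique. A base $x$ equals $x_\rho^w$ if and only if every level set of $x/w$ is tight for $x$.

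The next two lemmas are standard uncrossing arguments.

**Lemma 2.2:** Let $(E,\rho)$ and $(E,\rho')$ be polymatroids such that $\rho'-\rho$ is nondecreasing. Let $y$ be independent in $(E,\rho')$ with a tight set $X$, and let $z$ be independent in $(E,\rho)$ with a tight set $Y$. Then $y(X-Y)\ge z(X-Y)$.

(Proof) We have

$$y(X-Y)\ge\rho'(X)-\rho'(X\cap Y)\ge\rho(X)-\rho(X\cap Y)\ge\rho(X\cup Y)-\rho(Y)\ge z(X-Y).$$

Q.E.D.

**Lemma 2.3:** Let $(E,\rho)$ and $(E,\sigma)$ be polymatroids, and put $x=x_\rho^w$. Each of the following conditions implies (1.2):

(i) $(E,\sigma)$ has a base $y$ such that $x\le y\le\alpha x$ and every level set of $x/w$ is tight for $y$;

(ii) $\sigma-\rho$ and $\alpha\rho-\sigma$ are nondecreasing.

(Proof) Put $x'=x_\sigma^w$, $c=x/w$ and $c'=x'/w$.

Suppose $c'(e)<c(e)$. Let $X=\{f\mid c'(f)\le c'(e)\}$ and $Y=\{f\mid c(f)<c(e)\}$. Then $Z=X-Y$ contains $e$, and $x'<x$ throughout $Z$. But Lemma 2.2 gives $x'(Z)\ge y(Z)\ge x(Z)$ in case (i), and $x'(Z)\ge x(Z)$ in case (ii), a contradiction.

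Suppose $c'(e)>\alpha c(e)$. Let $X=\{f\mid c(f)\le c(e)\}$ and $Y=\{f\mid c'(f)<c'(e)\}$. Then $Z=X-Y$ contains $e$, and $x'>\alpha x$ throughout $Z$. But Lemma 2.2 gives $\alpha x(Z)\ge y(Z)\ge x'(Z)$ in case (i), and $\alpha x(Z)\ge x'(Z)$ in case (ii), again a contradiction. Q.E.D.

For $S\subseteq E$ and $\varepsilon>0$, let $w_{S,\varepsilon}$ be the weight vector equal to $1$ on $S$ and to $\varepsilon$ elsewhere.

**Lemma 2.4:** Suppose that a network with rank function $\sigma$ approximates $(E,\rho)$ within $\alpha$ at $w_{S,\varepsilon}$. Put $\zeta=\alpha\varepsilon n\rho(E)$. Then

$$\sigma(S)\le\alpha\rho(S)+\zeta,\qquad \bar\rho(S)-\zeta\le\bar\sigma(S)\le\alpha\bar\rho(S)+\zeta. \tag{2.1}$$

(Proof) Let $x$ and $y$ be the optimal bases of $\rho$ and $\sigma$, respectively. If $S\neq\emptyset$, the level set of $x/w_{S,\varepsilon}$ at $\lambda=\max_{e\in S}x(e)\le\rho(E)$ is tight and contains $S$. Hence

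$$\rho(S)\le x(S)+\varepsilon n\rho(E),$$

which also holds for $S=\emptyset$. Since $\sigma(E)=y(E)\le\alpha\rho(E)$, the same argument gives $\sigma(S)\le y(S)+\zeta$. The first inequality of (2.1) follows. Moreover,

$$\bar\sigma(S)\ge y(E-S)-\zeta\ge x(E-S)-\zeta\ge\bar\rho(S)-\zeta,$$

$$\bar\sigma(S)\le y(E-S)\le\alpha x(E-S)\le\alpha\bar\rho(S)+\zeta.$$

Q.E.D.

A linear space $P$ of functions $E\to\mathbb F_2$ defines a binary matroid, in which $\rho(S)$ is the dimension of the restriction of $P$ to $S$. Thus $\bar\rho(S)$ is the dimension of the subspace of $P$ vanishing on $S$. A set $B$ is *spanning* if $\bar\rho(B)=0$.

**Lemma 2.5:** Let $E=\mathbb F_2^t$, and let $P\ne\{0\}$ be invariant under translations of $E$. Then its matroid has $\lfloor n/\dim P\rfloor$ disjoint spanning sets.

(Proof) Put $R=\dim P$. Every translate $B$ of a maximal independent set is independent, so that $\rho(S)\ge|S\cap B|$. Averaging over the translates gives $\rho(S)\ge R|S|/n$, that is, $|E-S|\ge(n/R)\bar\rho(S)$. By Edmonds' theorem [5], a matroid has $q$ disjoint spanning sets if and only if $|E-S|\ge q\bar\rho(S)$ for all $S$. Q.E.D.

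Finally, consider a family of nonempty sets $T\subseteq E$ with weights $\mu(T)\ge0$. Its *coverage network* has one sink and, for each $T$, an inner vertex with arcs of capacity $\mu(T)$ from the elements of $T$ and to the sink. Its rank function is

$$\sigma(S)=\sum_{T\cap S\ne\emptyset}\mu(T).$$

## 3. Construction of a Network for Given Weight Vectors

In this section we fix a polymatroid $(E,\rho)$ and weight vectors $w_1,\dots,w_k$, where $k\ge2$. Put $x_j=x_\rho^{w_j}$ and $c_j=x_j/w_j$. Call a tuple $(e_1,\dots,e_k)\in E^k$ *consistent* if

$$c_j(e_j)\le c_j(e_l)\qquad(j,l=1,\dots,k). \tag{3.1}$$

**Lemma 3.1:** Let $U_1,\dots,U_k\subseteq E$ be such that every consistent tuple has $e_j\in U_j$ for some $j$. Then $\sum_jx_j(U_j)\ge\rho(E)$.

(Proof) Let $F\subsetneq E$, and let $X_j$ be the set of elements minimizing $c_j$ over $E-F$. Every tuple in $X_1\times\dots\times X_k$ is consistent, so that $X_j\subseteq U_j$ for some $j$. For this $j$, let $S$ be the level set of $c_j$ at the minimum value. Then $S$ is tight for $x_j$ and $S-F=X_j$. By submodularity,

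$$\rho(F\cup X_j)-\rho(F)\le\rho(S)-\rho(S-X_j)\le x_j(X_j). \tag{3.2}$$

Start with $F=\emptyset$, and replace $F$ by $F\cup X_j$ until $F=E$. The added sets are disjoint, so summing (3.2) proves the lemma. Q.E.D.

For a nonnegative function $\mu$ on the consistent tuples, let $\mu^{(j)}(e)$ be the sum of $\mu$ over the tuples with $e_j=e$.

**Lemma 3.2:** For each $i$ there is a nonnegative function $\mu_i$ on the consistent tuples such that

$$\mu_i^{(i)}=x_i,\qquad \mu_i^{(j)}\le(k-1)x_j\quad(j\ne i). \tag{3.3}$$

(Proof) It suffices to obtain $\mu_i^{(i)}\ge x_i$ in place of the equality, since the weights of the tuples with a given $i$th entry can then be scaled down. If this system has no solution, Farkas' lemma gives vectors $u_1,\dots,u_k\ge0$ such that

$$u_i(e_i)\le\sum_{j\ne i}u_j(e_j)\quad\text{for every consistent tuple}, \tag{3.4}$$

$$\langle u_i,x_i\rangle>(k-1)\sum_{j\ne i}\langle u_j,x_j\rangle. \tag{3.5}$$

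For $\lambda\ge0$, put $U_i=\{e\mid u_i(e)\le\lambda\}$ and $U_j=\{e\mid(k-1)u_j(e)>\lambda\}$ $(j\ne i)$. By (3.4), these sets satisfy the hypothesis of Lemma 3.1. Therefore

$$x_i(E-U_i)=\rho(E)-x_i(U_i)\le\sum_{j\ne i}x_j(U_j).$$

Integrating over $\lambda\ge0$ contradicts (3.5). Q.E.D.

Now we obtain the upper bound in (1.3).

**Theorem 3.3:** There is a coverage network with at most $kn$ inner vertices which approximates $(E,\rho)$ within $(k-1)^2+1$ at each of $w_1,\dots,w_k$. If $k=2$, the factor can be taken to be $1$.

(Proof) Let $\mu=\sum_i\mu_i$. By (3.3),

$$x_j\le\mu^{(j)}\le\big((k-1)^2+1\big)x_j\qquad(j=1,\dots,k).$$

If $k=2$, take $\mu=\mu_1$ instead. Then $\mu^{(1)}=x_1$ and $\mu^{(2)}\le x_2$, and the latter is an equality because both vectors have sum $\rho(E)$.

By Carathéodory's theorem for cones, we may assume that $\mu$ is supported on at most $kn$ tuples, without changing the vectors $\mu^{(j)}$. Form the coverage network of the sets $\{e_1,\dots,e_k\}$ with weights $\mu(e_1,\dots,e_k)$. Each $\mu^{(j)}$ is a base of its polymatroid. By (3.1), a consistent tuple meets a level set of $c_j$ if and only if its $j$th entry lies in that set. Hence these level sets are tight for $\mu^{(j)}$, and Lemma 2.3(i) applies. Q.E.D.

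**Remark 3.1:** The system (3.3) has at most $n^k$ variables. For fixed $k$ and rational data, the network is therefore obtained from the vectors $w_j$ and $x_j$ in polynomial time.

## 4. Inequalities for Rank Functions of Networks

Throughout this section, $\sigma$ is the rank function (1.1) of an arbitrary network. For a finite family $(A_a)_{a\in I}$ of subsets of $E$, define

$$\Gamma(T)=\{a\in I\mid A_a\cap T\ne\emptyset\},\qquad \Gamma(e)=\Gamma(\{e\}).$$

We shall recombine minimum cuts for the sets $A_a$ into cuts for other sets. The following lemma is a fractional form of the argument with Hamming-nonexpansive maps in [15, Theorem 3.6].

**Lemma 4.1:** Let $B_1,\dots,B_q\subseteq E$, and let $\varphi_i:2^I\to[0,p_i]$ $(i=1,\dots,q)$ be nondecreasing functions such that

(i) $\varphi_i(\emptyset)=0$, and $\varphi_i(\Gamma(e))=p_i$ for every $e\in B_i$;

(ii) $\sum_i\big(\varphi_i(u\cup\{a\})-\varphi_i(u)\big)\le L$ for all $u\subseteq I$ and $a\in I$.

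Then $\sum_ip_i\sigma(B_i)\le L\sum_a\sigma(A_a)$.

(Proof) Let $X_a$ attain the minimum (1.1) for $A_a$. For each vertex $z$, put $u(z)=\{a\mid z\in X_a\}$. Then $u(e)\supseteq\Gamma(e)$ for $e\in E$, and $u(z)=\emptyset$ for each sink $z$. By (i), for $0\le\theta<p_i$ the set

$$Z_{i,\theta}=\{z\mid\varphi_i(u(z))>\theta\}$$

contains $B_i$ and no sink. Hence $p_i\sigma(B_i)\le\int_0^{p_i}\kappa(Z_{i,\theta})\,d\theta$.

An arc $(z,z')$ leaves $Z_{i,\theta}$ for a set of values $\theta$ of measure at most $\varphi_i(u(z))-\varphi_i(u(z)\cap u(z'))$. By (ii), the sum of these numbers over $i$ is at most $L\,|u(z)-u(z')|$. Here $|u(z)-u(z')|$ is the number of sets $X_a$ which the arc leaves. Multiplying by the capacity and summing over all arcs proves the lemma. Q.E.D.

The first inequality concerns an expanding family.

**Theorem 4.2:** Let $\gamma$ and $Q$ be positive integers, with $Q$ divisible by $4$. Suppose that

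$$|\Gamma(T)|\ge\gamma|T|\qquad(T\subseteq E,\ |T|\le Q). \tag{4.1}$$

Then, for any disjoint sets $B_1,\dots,B_Q\subseteq E$,

$$\sum_{i=1}^Q\sigma(B_i)\le\frac6\gamma\sum_{a\in I}\sigma(A_a). \tag{4.2}$$

(Proof) Put $U=\gamma Q/4$. For $u\subseteq I$ with $|u|\le U$ and for $0\le\lambda\le\gamma/2$, consider maximizing

$$g_{\lambda,u}(T)=\lambda|T|-|\Gamma(T)-u|$$

over the sets $T\subseteq E$ with $|T|\le Q$. Let $G_u(\lambda)$ be the maximum. We have $g_{\lambda,u}(\emptyset)=0$, and $g_{\lambda,u}(T)\le|u|-\gamma|T|/2$ by (4.1). Thus every maximizer satisfies

$$|T|\le2|u|/\gamma\le Q/2. \tag{4.3}$$

Let $u\subseteq u'$ with $|u'|\le U$. Let $T$ and $T'$ be maximizers for $(\lambda,u)$ and $(\lambda,u')$, respectively. By (4.3), $|T\cup T'|\le Q$. Since

$$\Gamma(T)-(\Gamma(T')\cup u')\subseteq\Gamma(T)-(\Gamma(T\cap T')\cup u),$$

we have

$$g_{\lambda,u'}(T\cup T')-g_{\lambda,u'}(T')\ge g_{\lambda,u}(T)-g_{\lambda,u}(T\cap T')\ge0.$$

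So $T\cup T'$ is a maximizer for $(\lambda,u')$. It follows that there is a largest maximizer $T_\lambda(u)$, and that $T_\lambda(u)\subseteq T_\lambda(u')$.

Let $y_u(e)$ be the measure of the set of $\lambda\in(0,\gamma/2]$ with $e\in T_\lambda(u)$. The vectors $y_u$ have three properties.

(a) The vector $y_u$ is nondecreasing in $u$, and $y_\emptyset=0$ by (4.3).

(b) If $\Gamma(e)\subseteq u$, then $y_u(e)=\gamma/2$. Indeed, for $\lambda>0$, adding $e$ to a maximizer not containing it would be allowed by (4.3) and would increase $g_{\lambda,u}$.

(c) Adding one index to $u$ increases $y_u(E)$ by at most $1$. Indeed, $G_u$ is piecewise linear with $G_u(0)=0$, and its slope is $|T_\lambda(u)|$ except at finitely many points. Thus $y_u(E)=G_u(\gamma/2)$, and adding an index increases each $g_{\gamma/2,u}(T)$ by at most $1$.

Define

$$\varphi_i(u)=\min\Big\{1,\ \frac{|u|}U+\frac2\gamma\,y_u(B_i)\Big\}\qquad(|u|\le U),$$

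and $\varphi_i(u)=1$ for $|u|\ge U$. The two definitions agree when $|u|$ equals the integer $U$. By (a) and (b), the $\varphi_i$ are nondecreasing and satisfy Lemma 4.1(i) with $p_i=1$. By (a), (c) and the disjointness of the $B_i$, they satisfy Lemma 4.1(ii) with $L=Q/U+2/\gamma=6/\gamma$. Q.E.D.

The second inequality concerns a family whose large subfamilies cover almost all elements many times. Let $s\le K$ be positive integers, let $J=\{1,\dots,K\}$, and let $H_1,\dots,H_K\subseteq E$. For $v\subseteq J$, put $d_v(e)=|\{j\in v\mid e\in H_j\}|$. Call the family *$s$-mixing* if

$$\big|\{e\in E\mid d_v(e)<|v|/4\}\big|\le s\qquad(v\subseteq J,\ |v|\ge s). \tag{4.4}$$

**Theorem 4.3:** If $H_1,\dots,H_K$ is $s$-mixing, then, for any disjoint nonempty sets $B_1,\dots,B_{5s}\subseteq E$,

$$(K-s)\min_i\sigma(B_i)\le\sum_{j=1}^K\sigma(H_j). \tag{4.5}$$

(Proof) For $v\subseteq J$ and $\theta\ge0$, define

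$$\ell_i(v)=\min_{e\in B_i}d_v(e),\qquad \Phi_v(\theta)=\frac1s\sum_{i=1}^{5s}\min\{\theta,\ell_i(v)\}.$$

Let $\theta(v)$ be the least $\theta\ge0$ such that $\Phi_v(\theta)=\max\{|v|-s,0\}$. For $|v|\le s$ this number is $0$. For $|v|>s$, (4.4) shows that at most $s$ indices $i$ have $\ell_i(v)<|v|/4$, so that $\Phi_v(|v|/4)\ge|v|$. Thus $\theta(v)$ exists and is at most $|v|/4$.

We show that $\theta(v)$ is nondecreasing in $v$. Let $v'=v\cup\{j\}$ with $j\notin v$. We may assume $|v|>s$. Let $\theta<\theta(v)$. In passing from $v$ to $v'$, each term $\min\{\theta,\ell_i\}$ increases by at most $1$, and only the at most $s$ terms with $\ell_i(v)<\theta$ can increase. Hence

$$\Phi_{v'}(\theta)\le\Phi_v(\theta)+1<|v'|-s.$$

This gives $\theta(v')\ge\theta(v)$.

Consequently the functions $\psi_i(v)=\min\{\theta(v),\ell_i(v)\}/s$ are nondecreasing, and

$$\sum_i\psi_i(v)=\max\{|v|-s,0\}. \tag{4.6}$$

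Apply Lemma 4.1 to the family $(H_j)_{j\in J}$, with

$$p_i=\psi_i(J),\qquad \varphi_i(u)=\psi_i(J)-\psi_i(J-u).$$

For $e\in B_i$ we have $\ell_i(J-\Gamma(e))=0$, so condition (i) holds. By (4.6), condition (ii) holds with $L=1$, and $\sum_ip_i=K-s$. Q.E.D.

**Lemma 4.4:** Let $H_1,\dots,H_K$ be independent random subsets of $E$, and let $s\le\min\{n,K\}$. Suppose that each $H_j$ intersects every $s$-element set in a uniformly distributed subset. Then the family fails to be $s$-mixing with probability at most $(nK\exp(-s/8))^s$.

(Proof) If (4.4) fails for $v$, some set $T$ of $s$ elements has $\sum_{j\in v}|H_j\cap T|<s|v|/4$. The $s$ smallest terms of this sum total less than $s^2/4$. For a fixed $T$ and $s$ fixed indices, this total is a sum of $s^2$ independent fair bits. By Hoeffding's inequality it is less than $s^2/4$ with probability at most $\exp(-s^2/8)$. There are at most $n^sK^s$ choices. Q.E.D.

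**Remark 4.1:** The parametric problem in the proof of Theorem 4.2 is the one underlying [6, Section 3], restricted to small sets. The use of expansion to make uncrossing valid among small sets follows an idea of Balcan and Harvey [1], who used it to construct matroids.

## 5. Lower Bound for Given Weight Vectors

In this section we construct a matroid with many disjoint spanning sets, an expanding family of sets of small rank, and mixing families of sets which are far from spanning. In an approximating network, Theorem 4.2 will bound the rank of a spanning set from above, and Theorem 4.3 will bound it from below.

Let $m$ be a sufficiently large integer, and put

$$M=2^m,\quad t=8m^5,\quad n=2^t,\quad Q=M/16,\quad K=tM,\quad s=16t. \tag{5.1}$$

In particular, we assume $5s\le Q$, $K\le n$ and $n\ge2^{11}M^3$. Let $E=\mathbb F_2^t$. Let $P_d$ be the space of polynomial functions $E\to\mathbb F_2$ of degree at most $d$, and let $r(d)=\sum_{j\le d}\binom tj$ be its dimension.

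**Lemma 5.1:** There is an integer $d\ge m^2$ such that

$$r(d)\le n/M,\qquad r(d+m^2)\le256\,r(d-m^2). \tag{5.2}$$

(Proof) Put $d_j=t/2-4m^3+2m^2j$ for $j=0,\dots,m$. By Hoeffding's inequality,

$$r(d_m)\le n\exp\big(-2(2m^3)^2/t\big)=n\exp(-m)\le n2^{-m}.$$

The binary entropy function satisfies $h(1/2-\xi)\ge1-4\xi^2$. Hence

$$r(d_0)\ge\binom t{d_0}\ge\frac{2^{t\,h(d_0/t)}}{t+1}\ge\frac{n2^{-8m}}{t+1}\ge n2^{-9m}.$$

Thus $r(d_m)/r(d_0)\le256^m$, and $r(d_{j+1})\le256\,r(d_j)$ for some $j<m$. Take $d=d_j+m^2$. Q.E.D.

Fix such a $d$. Let $(E,\rho)$ be the binary matroid of $P_d$, and put $R=\rho(E)=r(d)$. By Lemma 2.5 and (5.2), it has disjoint spanning sets $B_1,\dots,B_Q$.

The next lemma combines limited independence obtained from polynomials [10] with a dimension argument of the kind used by Smolensky [14].

**Lemma 5.2:** There exist

(i) a family $(A_a)_{a\in I}$ of $2tM$ subsets of $E$ which satisfies (4.1) with $\gamma=t$, and for which

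$$\sum_{a\in I}\rho(A_a)\le512\,tR; \tag{5.3}$$

(ii) sets $H_1,\dots,H_K\subseteq E$ such that both $(H_j)$ and $(E-H_j)$ are $s$-mixing, and

$$\bar\rho(H_j)+\bar\rho(E-H_j)\ge R/256\qquad(j=1,\dots,K). \tag{5.4}$$

(Proof) Identify $E$ linearly with the field of $2^t$ elements. Let $f$ be a uniformly random univariate polynomial of degree less than $M$ over this field. By interpolation, its values at any $M$ distinct points are independent and uniform. For $j<M$, the map $z\mapsto z^j$ is a product of at most $m$ of the $\mathbb F_2$-linear maps $z\mapsto z^{2^i}$. Hence each of the $t$ binary coordinates of $f$ belongs to $P_m$.

(i) Take $2t$ independent copies $f_1,\dots,f_{2t}$ of $f$. For $y\in\mathbb F_2^m$, let $A_{l,y}$ be the set of points at which the first $m$ coordinates of $f_l$ equal $y$. Its indicator function is a product of $m$ members of $P_m$, so it has degree at most $m^2$.

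For fixed $l$, the spaces $\mathbf 1_{A_{l,y}}P_d$ have disjoint supports, have dimensions $\rho(A_{l,y})$, and lie in $P_{d+m^2}$. Therefore

$$\sum_y\rho(A_{l,y})\le r(d+m^2)\le256R,$$

which gives (5.3).

Now fix $T$ with $1\le|T|=j\le Q$. Reveal one at a time the $2tj$ labels $y$ which the $f_l$ assign to the points of $T$. Given the earlier labels, each repeats a label already assigned by the same $f_l$ with probability at most $j/M\le1/16$. If $|\Gamma(T)|<tj$, there are at least $tj$ repetitions. This has probability at most $2^{2tj}16^{-tj}=n^{-2j}$. So (4.1) fails with probability at most $\sum_{j\ge1}n^{-j}<1$.

(ii) Take $K$ independent copies of $f$, and let $H_j$ be the zero set of the first coordinate of the $j$th copy. Since $s\le M$, Lemma 4.4 applies to both families. Each fails to be $s$-mixing with probability at most $(2^{2t}\exp(-2t))^s<1/2$.

The spaces $\mathbf 1_{E-H_j}P_{d-m}$ and $\mathbf 1_{H_j}P_{d-m}$ lie in $P_d$ and vanish on $H_j$ and on $E-H_j$, respectively. Their sum contains $P_{d-m}$. Hence the left side of (5.4) is at least $r(d-m)\ge r(d-m^2)\ge R/256$. Q.E.D.

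We can now prove the main theorem.

**Theorem 5.3:** There is an absolute constant $c>0$ with the following property. For every sufficiently large $k$, there are a binary matroid on $2^{O(\log^5k)}$ elements and $k$ weight vectors such that every network which approximates the matroid within $\alpha$ at all of them has

$$\alpha\ge\frac{c\,k^2}{\log^{10}k}.$$

Each of these weight vectors takes at most two values.

(Proof) Let $m$ be the largest integer with $5tM=40m^52^m\le k$. Then $M=\Omega(k/\log^5k)$. Take the matroid above, put $\varepsilon=n^{-2}$, and take the weight vectors $w_{S,\varepsilon}$, where $S$ ranges over the sets $B_i$, $A_a$, $H_j$ and $E-H_j$. There are at most $Q+2tM+2K\le k$ of them, and we repeat one if necessary.

Suppose that a network with rank function $\sigma$ approximates the matroid within $\alpha$ at these vectors. We shall show that $\alpha\ge2^{-30}M^2$. We may assume $\alpha\le M^2$. The error term of Lemma 2.4 then satisfies

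$$\zeta=\alpha R/n\le2^{-11}R/M. \tag{5.5}$$

Put $b=\min_{1\le i\le Q}\sigma(B_i)$. Since $\bar\rho(B_i)=0$, (2.1) gives $b\ge\sigma(E)-\zeta$. Hence each of the $2K$ sets $H=H_j$ or $H=E-H_j$ satisfies

$$b-\sigma(H)\ge\bar\sigma(H)-\zeta\ge\bar\rho(H)-2\zeta.$$

Apply Theorem 4.3 to the two families of Lemma 5.2(ii), using $B_1,\dots,B_{5s}$. By (5.4) and (5.5),

$$2sb\ge\sum_H\big(b-\sigma(H)\big)\ge K\Big(\frac R{256}-4\zeta\Big)\ge\frac{KR}{512}.$$

Since $K/s=M/16$, this gives

$$b\ge2^{-14}MR. \tag{5.6}$$

On the other hand, Theorem 4.2, (2.1), (5.3) and (5.5) give

$$Qb\le\frac6t\sum_a\sigma(A_a)\le\frac6t\big(512\,\alpha tR+2tM\zeta\big)\le12\cdot257\,\alpha R.$$

Since $Q=M/16$, this gives

$$b\le2^{16}\alpha R/M. \tag{5.7}$$

From (5.6) and (5.7) we obtain $\alpha\ge2^{-30}M^2$. Q.E.D.

**Remark 5.1:** Theorems 3.3 and 5.3 prove (1.3). In the worst case over polymatroids and $k$ weight vectors, networks of unlimited size and depth thus improve on coverage networks with $kn$ inner vertices by a factor of at most $O(\log^{10}k)$. We do not know whether $\alpha(k)=\Theta(k^2)$.

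**Remark 5.2:** By [6, Theorem 3.3], $x_\rho^w$ minimizes $\sum_ex(e)^2/w(e)$ over the bases. Hence (1.3) also describes how well one network can reproduce the solutions of $k$ such quadratic programs over a common polymatroid.

## 6. Approximation at All Weight Vectors

In this section, one network is required to satisfy (1.2) for every $w$. Letting $\varepsilon\to0$ in Lemma 2.4, we see that its rank function must satisfy

$$\bar\rho(S)\le\bar\sigma(S)\le\alpha\bar\rho(S)\qquad(S\subseteq E). \tag{6.1}$$

**Theorem 6.1:** (i) Every polymatroid on $n$ elements is approximated within $n2^{n-1}$ at all weight vectors by a coverage network.

(ii) For every $n\ge4$, there is a polymatroid on $n$ elements such that every network approximating it within $\alpha$ at all weight vectors has $\alpha\ge(5/4)^{\lfloor n/4\rfloor}$.

(Proof) (i) Write $\rho(e\mid S)=\rho(S\cup\{e\})-\rho(S)$. Take the coverage network with weights

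$$\mu(T)=n\min_{f\in T}\rho(f\mid E-T)\qquad(\emptyset\ne T\subseteq E).$$

For $e\notin S$, the number $\sigma(e\mid S)$ is the sum of $\mu(T)$ over the sets with $e\in T\subseteq E-S$. By submodularity each term is at most $n\rho(e\mid S)$. Hence $\sigma(e\mid S)\le n2^{n-1}\rho(e\mid S)$.

For the reverse bound, put $\beta=\rho(e\mid S)$ and start with $F=S$. As long as some $f\notin F\cup\{e\}$ has $\rho(f\mid F)<\beta/n$, add it to $F$. At the end,

$$\rho(e\mid F)\ge\beta-\big(\rho(F)-\rho(S)\big)\ge\beta/n.$$

Thus $\mu(E-F)\ge\beta$, and $\sigma(e\mid S)\ge\rho(e\mid S)$. Now Lemma 2.3(ii) applies.

(ii) On a set of four elements $a,b,c,d$, consider the families

$$\mathcal X=\{ab,ac,ad,bc,bd\},\qquad \mathcal Y=\{a,b,cd,abc,abd\}.$$

For any four sources of a network and any $F\subseteq E$, we have

$$\sum_{X\in\mathcal X}\bar\sigma(F\cup X)\le\sum_{Y\in\mathcal Y}\bar\sigma(F\cup Y). \tag{6.2}$$

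This is Ingleton's inequality [9] for the sets $F\cup a,\dots,F\cup d$, which holds for the ranks of any four sets of vectors. To see that it applies, suppose first that the capacities are integers. Split the arcs into unit arcs, and attach a large bundle of entering unit arcs to each source. By Menger's theorem, $\sigma(S)$ is the rank of the union of the bundles of $S$ in a gammoid, and gammoids are linearly representable [11]. The case of real capacities follows by scaling and continuity.

Define $\delta$ on the subsets of $\{a,b,c,d\}$ to be $4$ on $\emptyset$, $2$ on singletons, $1$ on the members of $\mathcal X$, and $0$ elsewhere. Then $4-\delta$ is the rank function of the Vámos polymatroid. Let $E_1,\dots,E_p\subseteq E$ be disjoint copies of $\{a,b,c,d\}$, where $p=\lfloor n/4\rfloor$, and define

$$\rho(S)=4^p-\prod_{i=1}^p\delta(S\cap E_i).$$

Each $\rho(e\mid S)$ is a product of nonnegative nonincreasing functions of $S\subseteq E-\{e\}$. So $(E,\rho)$ is a polymatroid, and $\bar\rho(S)=\prod_i\delta(S\cap E_i)$.

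Let $\mathcal X_i$ and $\mathcal Y_i$ be the copies of the two families in $E_i$. Applying (6.2) to one block at a time gives

$$\sum_{X_i\in\mathcal X_i}\bar\sigma(X_1\cup\dots\cup X_p)\le\sum_{Y_i\in\mathcal Y_i}\bar\sigma(Y_1\cup\dots\cup Y_p),$$

where the sums range over all $p$-tuples. The sum of $\delta$ is $5$ over $\mathcal X$ and $4$ over $\mathcal Y$. By (6.1), the left side is at least $5^p$ and the right side is at most $\alpha4^p$. Q.E.D.

The polymatroid in (ii) has exponentially large ranks. Theorem 4.3 gives a weaker bound for explicit binary matroids.

**Theorem 6.2:** Let $E$ be the field of $n=2^t$ elements, where $t$ is sufficiently large, and put $s=\lfloor\sqrt{n/(5t)}\rfloor$. Let $(E,\rho)$ be the binary matroid of the space formed by the first binary coordinates of the univariate polynomials of degree less than $s$. Every network approximating it within $\alpha$ at all weight vectors has

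$$\alpha\ge\exp\big(\Omega(\sqrt{n/\log n})\big).$$

(Proof) The space is invariant under translations and has dimension $R\le st$. By Lemma 2.5 there are $5s$ disjoint spanning sets $B_i$, and $\sigma(B_i)=\sigma(E)$ by (6.1).

Let $H_1,\dots,H_K$ be the zero sets of $K=\lfloor\exp(s/16)\rfloor$ independent uniform members of the space. By Lemma 4.4, they are $s$-mixing with probability tending to $1$. The probability that one of the chosen functions is zero is at most $K2^{-s}$, which tends to $0$. So we may take an $s$-mixing family with $\bar\rho(H_j)\ge1$ for all $j$. By (6.1) and Theorem 4.3,

$$K\le\sum_j\bar\sigma(H_j)\le s\,\sigma(E)\le s\alpha R.$$

Hence $\alpha\ge K/(s^2t)$. Q.E.D.

**Remark 6.1:** Amplifying a violated rank inequality by a product construction is an idea used for network coding by Blasiak, Kleinberg and Lubetzky [3]. Theorem 6.1 places the exponential growth rate between $(5/4)^{1/4}$ and $2$, and we have not determined it.
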